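# THE PRICE OF THE CONVEX HULL: MINIMAX RATES FOR DISCREPANCY META-LEARNING IN DOMAIN GENERALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A standard bound in domain generalization (DG) contains the discrepancy between an unseen target domain and the convex hull of the source domains. We determine how well a representation can be chosen to make this term small, given $N$ i.i.d. source domains. Minimizing a leave-one-domain-out estimate has regret bounded by Dudley's entropy integral with an extra weight $\varepsilon^{-1/2}$. We prove that no meta-learner avoids this weight, however many episodes it runs. For every class of bounded scalar features, in the worst case over classes of Lipschitz heads that also receive a frozen side feature, the minimax regret is

$$\sup_{\eta}\ \min\Big\{\eta,\ \sqrt{\eta\,\mathrm{fat}_\eta/N}\Big\},$$

up to a factor $O(\ln^2N)$ and an additive $O(N^{-1/2})$. Here $\mathrm{fat}_\eta$ is the fat-shattering dimension. In this setting, norm-bounded linear features in infinite dimension have rate $\tilde\Theta(N^{-1/3})$. Hölder features of smoothness $s$ in dimension $D>s$ have rate $\Theta(N^{-s/(s+D)})$. We also find the rate, to the same precision, when at most $k\ge4$ sources may be mixed.

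## 1 INTRODUCTION

In domain generalization, a model is trained on several source domains and deployed on a domain that was never observed (Blanchard et al., 2011). A common explanation of when this works is geometric. The target error is controlled by the source errors, plus a term $\gamma$ that measures the distance from the target to the convex hull of the sources in feature space (Albuquerque et al., 2019). Since $\gamma$ involves the unseen target, it is usually assumed to be small.

The manuscript *Discrepancy-Optimal Meta-Learning for Domain Generalization* (Anonymous, n.d.) proposes to learn a representation that makes $\gamma$ small. It forms episodes in which one source plays the target, and bounds the hull distance by two training objectives. Its generalization bound decays like $M^{-1/2}$ in the number $M\approx N2^{N-1}$ of episodes. However, the proof treats the episodes as independent, although all are built from the same $N$ domains. This leaves the central question open: **can $\gamma$ be optimized from the sources, and how many sources does it take?**

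We answer this question for i.i.d. domains. Let $\gamma_k$ be the expected distance to mixtures of at most $k$ sources. Thus $k=1$ gives the nearest source and $k=N$ gives the hull. The answer is governed by the weight

$$\kappa(\varepsilon)=\min\{k,\,1/\varepsilon\}.$$

- **Upper bound (Theorem 1).** For arbitrary classes of representations and heads, the $N$ leave-one-domain-out episodes estimate $\gamma_k$ uniformly over representations. The error is Dudley's integral with the entropy multiplied by $\kappa$. For Lipschitz heads, the capacity of the head class does not enter.
- **Lower bound (Theorem 2).** For $k\ge4$ and *every* class of bounded scalar features, there is a class of Lipschitz heads, with a frozen side input, for which every meta-learner pays the factor $\kappa$.
- **Minimax rate (Theorem 3).** In the setting of the lower bound, the two results match up to a factor $O(\ln^2N)$ and an additive $O(N^{-1/2})$.

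So $\gamma$ can be optimized, and $N$ episodes are essentially as good in the worst case as exponentially many. But the problem has its own rates. With norm-bounded linear features, the distance to the nearest source can be minimized at rate $\tilde O(N^{-1/2})$, while the distance to the hull cannot be minimized faster than $N^{-1/3}$.

The reason is that $m$ domains can jointly hold a bit that no $m-1$ of them reveal. Such a bit can move the hull distance of almost all of them by order $1/m$, and no larger order is possible. At resolution $\varepsilon$, the $N$ domains may therefore be worth only about $\varepsilon N$ observations.

## 2 RELATED WORK

**Domain generalization.** The i.i.d.-domain model is due to Blanchard et al. (2011), and episodic training for DG to Li et al. (2018). The hull term comes from Albuquerque et al. (2019). Anonymous (n.d.) states it with the $\mathcal Y$-discrepancy (Mohri & Muñoz Medina, 2012; Zhang et al., 2012) and suggests meta-learning it. Deng et al. (2020) analyze adversarially learned invariance. Dwork et al. (2025) characterize the number of domains needed to find one classifier that is accurate on most domains. In these last two works, the population objective does not depend on the sources. The hull term does, and we know of no earlier minimax rate for minimizing it.

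**Leave-one-out estimation.** Devroye & Wagner (1979) and Celisse & Mary-Huard (2018) prove exponential bounds for nearest-neighbor rules, with dimension-dependent constants. Maurer (2022) gives a second-moment bound, credited to Chatterjee, for the missing mass in metric spaces. Chatterjee et al. (2025) and Campi & Garatti (2023) estimate the probability of falling outside a fixed geometry's random convex hull. Feldman et al. (2026) treat general data-dependent events. Our problem requires uniformity over a class of geometries, which is what produces the new exponents. Luo & Barber (2024) prove limits for black-box tests of algorithms, and Nachum et al. (2025) for cross-validation estimators. Our lower bound covers all procedures with full knowledge of the classes.

**Techniques.** The upper bound uses chaining (Dudley, 1967) and the averaging of hold-out errors (Blum et al., 1999). Its multiscale decomposition is in the spirit of Feldman & Vondrák (2019) and Bousquet et al. (2020). The resulting inequality for a single sum, Proposition 1, is a tool for which we claim no priority. The lower bound combines the hypercube method of Assouad (1983) with additive secret sharing (cf. Shamir, 1979). Fat-shattering is due to Kearns & Schapire (1994) and Alon et al. (1997).

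## 3 PRELIMINARIES

### 3.1 SET-UP

**Notation.** A domain is a distribution $P$ on $\mathcal X\times\{0,1\}$. The sources $\mathcal S=(S_1,\dots,S_N)$, $N\ge2$, and the target $T$ are i.i.d. from a meta-distribution $\mathscr P$. For $A\subseteq[N]$, let $S_A=(S_j)_{j\in A}$. A predictor $g\circ f:\mathcal X\to[0,1]$ consists of a representation $f\in\mathcal F$ and a head $g\in\mathcal G$. Its error is

$$\mathrm{err}_P(g\circ f)=\mathbb E_{(x,y)\sim P}|g(f(x))-y|.$$

The letter $C$ denotes absolute constants. Suprema and selections are assumed measurable, as they are for countable classes.

The meta-learner observes the source domains. Finite samples are a special case, because empirical measures are themselves i.i.d. domains (Section 5). Our lower bound uses point masses, so it holds for every number of examples per domain.

**Scalar features.** Theorem 1 needs no further structure. Theorems 2 and 3 concern the following model. An input is $x=(u,v)\in\mathcal U\times\mathbb N$. The learned feature is $f(u)$, with $\mathcal F\subseteq[0,1]^{\mathcal U}$, and $v$ is a frozen side feature. The prediction is $g(f(u),v)$. A head class is *admissible* if its members are 1-Lipschitz in their first argument.

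Points $u_1,\dots,u_d$ are *$\eta$-shattered* if there are levels $t_1,\dots,t_d$ such that, for every $\sigma\in\{\pm1\}^d$, some $f_\sigma\in\mathcal F$ satisfies $\sigma_r(f_\sigma(u_r)-t_r)\ge\eta$ for all $r$. The supremum of such $d$ is $\mathrm{fat}_\eta$.

### 3.2 DOMAIN DISCREPANCY

**Definition 1. (Hull discrepancy)** *The $\mathcal Y$-discrepancy under $f$ is*

$$\mathrm{disc}_f(P,P')=\sup_{g\in\mathcal G}|\mathrm{err}_P(g\circ f)-\mathrm{err}_{P'}(g\circ f)|.$$

*Fix $1\le k\le N$. For $A\ne\emptyset$, let*

$$\rho_f(T;S_A)=\min_w\ \mathrm{disc}_f\Big(T,\sum_{j\in A}w_jS_j\Big),$$

*where $w$ ranges over probability vectors with at most $k$ nonzero entries. The hull term and its leave-one-domain-out estimate are*

$$\gamma_k(f;\mathcal S)=\mathbb E_T\,\rho_f(T;\mathcal S),\qquad \hat\gamma_k(f)=\frac1N\sum_{i=1}^N\rho_f(S_i;S_{[N]\setminus i}).$$

The term $\gamma$ of the introduction is $\gamma_N$. Every head satisfies

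$$\mathrm{err}_T(g\circ f)\le\max_i\mathrm{err}_{S_i}(g\circ f)+\rho_f(T;\mathcal S).\tag{1}$$

**Definition 2. (Uniform entropy)** *For a list $\mathbf P=(P_1,\dots,P_{2N})$ of domains, put*

$$d_{\mathbf P}(f,f')=\max_i\sup_{g\in\mathcal G}|\mathrm{err}_{P_i}(g\circ f)-\mathrm{err}_{P_i}(g\circ f')|.$$

*Let $H_N(\varepsilon)$ be the supremum over $\mathbf P$ of the logarithm of the $\varepsilon$-covering number of $(\mathcal F,d_{\mathbf P})$, with centers in $\mathcal F$.*

If the heads are 1-Lipschitz, then $d_{\mathbf P}(f,f')\le\|f-f'\|_\infty$, however large $\mathcal G$ is.

## 4 LEARNING GUARANTEES

### 4.1 DISCREPANCY-BASED UPPER BOUNDS

For a function $\phi(S_A)$ and $j\in A$, with $|A|\ge2$, write $\Delta_j\phi=\phi(S_{A\setminus j})-\phi(S_A)$.

**Lemma 1. (Deleting a source)** *For every $f$, $T$ and $S_A$, the numbers $\Delta_j\rho_f(T;\cdot)$ are nonnegative and sum to at most $1$. At most $k$ of them are nonzero.*

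**Lemma 2. (Changing the representation)** *Suppose $T$ and the members of $S_A$ occur in $\mathbf P$, and $d_{\mathbf P}(f,f')\le\varepsilon\le1$. Then $\phi=\rho_f(T;\cdot)-\rho_{f'}(T;\cdot)$ satisfies*

$$|\phi|\le2\varepsilon,\qquad\Big|\sum_{j\in A}\Delta_j\phi\Big|\le8\varepsilon\kappa(\varepsilon).$$

Both lemmas are proved in Appendix B.1. Define

$$\mathfrak J_{N,k}=\inf_{0<\eta\le1}\Big\{\eta+\int_\eta^1\sqrt{\frac{\kappa(\varepsilon)H_N(\varepsilon)}N}\,d\varepsilon\Big\}.$$

**Theorem 1. (Uniform estimation of the hull term)** *For all $\mathcal F,\mathcal G,\mathscr P$, all $1\le k\le N$ and all $q\ge1$,*

$$\Big\|\sup_{f\in\mathcal F}|\hat\gamma_k(f)-\gamma_k(f;\mathcal S)|\Big\|_{L^q}\le C\Big(\mathfrak J_{N,k}+\sqrt{q/N}\Big).$$

*In particular, with probability at least $1-\delta$, the supremum is at most*

$$r_\delta:=C\Big(\mathfrak J_{N,k}+\sqrt{\ln(e/\delta)/N}\Big).$$

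The proof is in Appendix B.2. Since the bound is uniform, it applies to a representation fitted to the same sources by any method.

### 4.2 THE MINIMAX RATE

A *meta-learner* is any randomized map from the sources to a function $\hat f:\mathcal U\to[0,1]$. It may know $\mathcal F$ and $\mathcal G$, use unlimited computation, and leave $\mathcal F$.

**Theorem 2. (Lower bound for every feature class)** *Let $4\le k\le N$ and $0<\eta\le\frac12$. Suppose $\mathcal F\subseteq[0,1]^{\mathcal U}$ $\eta$-shatters $d\ge1$ points. There is a finite admissible head class such that every meta-learner, for some $\mathscr P$, satisfies*

$$\mathbb E\,\gamma_k(\hat f;\mathcal S)-\inf_{f\in\mathcal F}\mathbb E\,\gamma_k(f;\mathcal S)\ \ge\ \frac{\eta}{1300}\,\min\Big\{1,\sqrt{\frac{\kappa(\eta)\,d}N}\Big\}.$$

The proof is in Appendix B.3. The benchmark here is only the best *fixed* representation. Our upper bound competes with the stronger benchmark that is chosen after the sources are drawn. Define

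$$\mathfrak M_{N,k}(\mathcal F)=\sup_{\mathcal G\text{ admissible}}\ \inf_{\hat f}\ \sup_{\mathscr P}\ \mathbb E\Big[\gamma_k(\hat f;\mathcal S)-\inf_{f\in\mathcal F}\gamma_k(f;\mathcal S)\Big],$$

$$\Lambda_{N,k}(\mathcal F)=\sup_{0<\eta\le1/2}\ \eta\,\min\Big\{1,\sqrt{\frac{\kappa(\eta)\,\mathrm{fat}_\eta}N}\Big\}.$$

**Theorem 3. (Minimax rate)** *For every nonempty $\mathcal F\subseteq[0,1]^{\mathcal U}$ and $4\le k\le N$,*

$$\frac{\Lambda_{N,k}}{1300}\ \le\ \mathfrak M_{N,k}\ \le\ C\Big(\Lambda_{N,k}\ln^2N+\frac1{\sqrt N}\Big).$$

*The upper bound holds for all $1\le k\le N$. It is attained by minimizing $\hat\gamma_k$ to within $1/N$. For the full hull,*

$$\Lambda_{N,N}=\sup_{0<\eta\le1/2}\min\Big\{\eta,\sqrt{\eta\,\mathrm{fat}_\eta/N}\Big\}.$$

**Corollary 1. (Two standard classes)**

*(a) Let $\mathcal F=\{u\mapsto(1+\langle\theta,u\rangle)/2:\|\theta\|\le1\}$ on the unit ball of an infinite-dimensional Hilbert space. For $4\le k\le N$, up to a factor $O(\ln^2N)$,*

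$$\mathfrak M_{N,k}\asymp\min\big\{\sqrt{k/N},\ N^{-1/3}\big\}.$$

*(b) Let $\mathcal F$ consist of the functions $[0,1]^D\to[0,1]$ with $C^s$ Hölder norm at most one. For $N\ge4$, with constants depending on $s$ and $D$,*

$$\mathfrak M_{N,N}\asymp\begin{cases}N^{-1/2},&s>D,\\ N^{-s/(s+D)},&s<D.\end{cases}$$

*For $s=D$, it lies between constant multiples of $N^{-1/2}$ and $N^{-1/2}\ln N$.*

Theorem 3 and Corollary 1 are proved in Appendix B.4.

### 4.3 COMPARISON WITH RELATED BOUNDS

**Table 1:** Regret with scalar features, in the worst case over admissible heads. Tildes hide logarithmic factors.

| Feature class | Nearest source ($k=1$) | Convex hull ($k=N$) |
|---|---|---|
| Hölder, $s>D$ | $O(N^{-1/2})$ | $\Theta(N^{-1/2})$ |
| Hölder, $D/2<s<D$ | $O(N^{-1/2})$ | $\Theta(N^{-s/(s+D)})$ |
| Hölder, $s<D/2$ | $O(N^{-s/D})$ | $\Theta(N^{-s/(s+D)})$ |
| Norm-bounded linear | $\tilde O(N^{-1/2})$ | $\tilde\Theta(N^{-1/3})$ |

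**Comparison with ERM and domain-invariant learning.** For $k=1$, $\mathfrak J_{N,k}$ is Dudley's integral. The same integral controls ERM with a fixed head. It also controls the average pairwise discrepancy, which is a U-statistic of order two. These objectives have the parametric rate when the entropy grows like $\varepsilon^{-a}$ with $a<2$. For the hull, the critical exponent is $a=1$. The hull gives the tightest version of (1), but can need polynomially more domains to optimize.

**Comparison with episode-counting bounds.** Theorem 2 allows any number of episodes. For a feature class with more than one element, it rules out any head-independent guarantee for the hull term that decays faster than $N^{-1/2}$. It also limits certification, because minimizing an estimate has regret at most twice the estimate's uniform error.

**Tradeoff between tightness and the number of domains.** Increasing $k$ decreases $\gamma_k$. By Corollary 1(a), regret $\varepsilon$ with linear features requires about $\min\{k,1/\varepsilon\}/\varepsilon^2$ domains, up to logarithms. The cost grows linearly with the number of sources mixed, and saturates at $k\approx1/\varepsilon$.

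## 5 ALGORITHM

Suppose that $n\ge1$ i.i.d. examples are observed from each source. Let $\hat{\mathcal S}=(\hat S_1,\dots,\hat S_N)$ be the empirical measures. The upper bound leads to a bilevel procedure with $N$ episodes.

**Algorithm 1** Hull meta-learning.

1. *Inner problem.* Given $f$, for each $i$ find the mixture of at most $k$ other empirical sources that is closest to $\hat S_i$ in $\mathrm{disc}_f$. Average the $N$ distances to obtain $\hat\gamma_k(f)$.
2. *Outer problem.* Minimize $\max_i\mathrm{err}_{\hat S_i}(g\circ f)+\hat\gamma_k(f)$ over $(f,g)$.

For $k=N$ and finitely many heads, each inner problem is a linear program. We make no computational claim about the outer problem.

**Corollary 2. (DG bound)** *For every $n\ge1$, with probability at least $1-\delta$, all $f\in\mathcal F$ and $g\in\mathcal G$ satisfy*

$$\mathbb E_T\Big[\mathrm{err}_T(g\circ f)-\max_i\mathrm{err}_{\hat S_i}(g\circ f)\Big]_+\le\hat\gamma_k(f)+r_\delta.$$

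*Proof.* Let $\hat T$ be the empirical measure of $n$ fresh examples from $T$. Apply (1) to $\hat T$ and $\hat{\mathcal S}$, and average over $\hat T$ given $T$. Since $\rho_f\ge0$, the left side is at most $\mathbb E_{\hat T}\,\rho_f(\hat T;\hat{\mathcal S})$. Now apply Theorem 1 with the law of $\hat T$ as the meta-distribution. □

The remainder has no term in $n$. Small samples and rich heads show up instead in the observable quantity $\hat\gamma_k(f)$.

## 6 CONCLUSION

The distance from an unseen domain to the hull of i.i.d. sources can be estimated and minimized using leave-one-domain-out episodes. For scalar features and worst-case admissible heads, this is minimax optimal up to logarithms and an additive $O(N^{-1/2})$. The rate is that of ordinary learning with $\mathrm{fat}_\eta$ replaced by $\mathrm{fat}_\eta/\eta$.

The lower bound concerns the hull term, and not the target error itself. It uses a very large, purpose-built head class, so particular heads, such as Euclidean linear ones, may allow faster rates. The logarithmic gaps, including the case $s=D$, remain open.

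## REFERENCES

I. Albuquerque, J. Monteiro, M. Darvishi, T. Falk, and I. Mitliagkas. Generalizing to unseen domains via distribution matching. arXiv:1911.00804, 2019.

N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 1997.

Anonymous. Discrepancy-optimal meta-learning for domain generalization. Manuscript under double-blind review, n.d.

M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 1983.

G. Blanchard, G. Lee, and C. Scott. Generalizing from several related classification tasks to a new unlabeled sample. *NeurIPS*, 2011.

A. Blum, A. Kalai, and J. Langford. Beating the hold-out: Bounds for k-fold and progressive cross-validation. *COLT*, 1999.

O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.

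M. Campi and S. Garatti. Compression, generalization and learning. *JMLR*, 2023.

A. Celisse and T. Mary-Huard. Theoretical analysis of cross-validation for estimating the risk of the k-nearest neighbor classifier. *JMLR*, 2018.

S. Chatterjee, P. Diaconis, and S. Holmes. Estimating the size of a set using cascading exclusion. arXiv:2508.05901, 2025.

Z. Deng, F. Ding, C. Dwork, R. Hong, G. Parmigiani, P. Patil, and P. Sur. Representation via representations. arXiv:2006.11478, 2020.

L. Devroye and T. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Trans. Inf. Theory*, 1979.

R. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*, 1967.

C. Dwork, L. Hu, and H. Shao. How many domains suffice for domain generalization? arXiv:2506.16704, 2025.

V. Feldman, S. Kale, V. Raman, K. Talwar, and A. Tewari. A unified framework for probability estimation of data-dependent events. arXiv:2610.41244, 2026.

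V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*, 2019.

M. Kearns and R. Schapire. Efficient distribution-free learning of probabilistic concepts. *JCSS*, 1994.

A. Kolmogorov and V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 1959.

D. Li, Y. Yang, Y.-Z. Song, and T. Hospedales. Learning to generalize: Meta-learning for domain generalization. *AAAI*, 2018.

Y. Luo and R. F. Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388, 2024.

A. Maurer. Concentration of the missing mass in metric spaces. arXiv:2206.02012, 2022.

M. Mohri and A. Muñoz Medina. New analysis and algorithm for learning with drifting distributions. *ALT*, 2012.

I. Nachum, R. Urbanke, and T. Weinberger. The structure of cross-validation error. arXiv:2511.03554, 2025.

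A. Shamir. How to share a secret. *Commun. ACM*, 1979.

C. Zhang, L. Zhang, and J. Ye. Generalization bounds for domain adaptation. *NeurIPS*, 2012.

## A TECHNICAL TOOLS

Let $\|Y\|_{\rm sg}$ be the least $b\ge0$ such that $\mathbb Ee^{\lambda Y}\le e^{\lambda^2b^2/2}$ for all real $\lambda$. By Hölder's inequality, this is a seminorm. If $\|Y_i\|_{\rm sg}\le b$ for $i\le J$, then a union bound and integration of the tail give

$$\big\|\max_{i\le J}|Y_i|\big\|_{L^q}\le Cb\big(\sqrt{\ln J}+\sqrt q\big).\tag{2}$$

**Proposition 1. (Telescoping over episode sizes)** *Let $\tau_1,\dots,\tau_N$ be independent uniform signs. For each nonempty $A\subset[N]$ and $i\notin A$, let $a_{i,A}$ be a function of $(\tau_j)_{j\in A}$. Suppose that $0<B\le K$, that $|a_{i,A}|\le B$, and that*

$$\Big|\sum_{j\in A}(a_{i,A\setminus j}-a_{i,A})\Big|\le K\qquad\text{whenever }|A|\ge2.$$

*Then*

$$\Big\|\frac1N\sum_i\tau_i\,a_{i,[N]\setminus i}\Big\|_{\rm sg}\le5\sqrt{BK/N}.$$

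*Proof.* Let layer $m$ consist of the pairs $(i,A)$ with $|A|=N-m$ and $i\notin A$. Let $Y_m$ be the average of $\tau_ia_{i,A}$ over this layer. We must bound $Y_1$.

Fix $A$ and condition on $(\tau_j)_{j\in A}$. Hoeffding's lemma bounds the norm of $\frac1m\sum_{i\notin A}\tau_ia_{i,A}$ by $B/\sqrt m$. Averaging over $A$ gives $\|Y_m\|_{\rm sg}\le B/\sqrt m$.

If $(i,A)$ is uniform on layer $m$ and $j$ is uniform in $A$, then $(i,A\setminus j)$ is uniform on layer $m+1$. Hence $Y_{m+1}-Y_m$ is the average over layer $m$ of

$$\tau_i\cdot\frac1{N-m}\sum_{j\in A}(a_{i,A\setminus j}-a_{i,A}).$$

The same argument therefore gives $\|Y_{m+1}-Y_m\|_{\rm sg}\le K/((N-m)\sqrt m)$.

Take $m_*=\lceil NB/(2K)\rceil\le N-1$. Every $m<m_*$ satisfies $m<N/2$, so

$$\|Y_1\|_{\rm sg}\le\frac B{\sqrt{m_*}}+\frac{2K}N\sum_{m<m_*}\frac1{\sqrt m}\le\frac B{\sqrt{m_*}}+\frac{4K\sqrt{m_*-1}}N\le3\sqrt2\,\sqrt{\frac{BK}N}.\qquad\square$$

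**Proposition 2. (Alon et al., 1997; Anthony & Bartlett, 1999, Theorem 12.8)** *Let $\mathcal F\subseteq[0,1]^{\mathcal U}$ and $0<\varepsilon\le1$. On any $p$ points, the logarithm of the sup-norm $\varepsilon$-covering number of $\mathcal F$ is at most $C\,\mathrm{fat}_{\varepsilon/4}\ln^2(2p/\varepsilon)$.*

**Proposition 3. (Entropy of scalar features)** *For admissible heads, $0<\varepsilon\le1$ and $F=\mathrm{fat}_{\varepsilon/16}<\infty$,*

$$H_N(\varepsilon)\le CF\ln^2\big(2N(1+F)/\varepsilon\big).$$

*Proof.* Let $J\ge2$ functions be pairwise more than $\varepsilon$ apart in $d_{\mathbf P}$. For each pair, admissibility gives an $i$ with $\mathbb E_{P_i}|f-f'|>\varepsilon$. Hence $P_i(|f-f'|>\varepsilon/2)>\varepsilon/2$.

Draw $p=\lceil4\varepsilon^{-1}\ln J\rceil$ points from each $P_i$. A given pair fails to differ by more than $\varepsilon/2$ at some drawn point with probability at most $e^{-p\varepsilon/2}\le J^{-2}$. So some set of $2Np$ points separates every pair in this way.

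Proposition 2 at scale $\varepsilon/4$ now gives

$$\ln J\le CF\ln^2\big(96N\varepsilon^{-2}\ln J\big).$$

Solving for $\ln J$ gives the stated bound. Finally, a maximal separated set is a cover. □

## B PROOF OF MAIN RESULTS

### B.1 PROOF OF LEMMAS 1 AND 2

Let $w$ attain $\rho_f(T;S_A)$. Move the weight $w_j$ to any other index in $A$. The support size does not increase, and the mixture's error under each head changes by at most $w_j$. Deleting a source cannot decrease the minimum. Thus $0\le\Delta_j\rho_f\le w_j$, which proves Lemma 1.

For Lemma 2, replacing $f$ by $f'$ changes the errors of both the target and any mixture by at most $\varepsilon$. So $|\phi|\le2\varepsilon$ and $|\Delta_j\phi|\le4\varepsilon$. By Lemma 1, at most $2k$ of the $\Delta_j\phi$ are nonzero, and their sum lies in $[-1,1]$. Hence

$$\Big|\sum_j\Delta_j\phi\Big|\le\min\{1,8k\varepsilon\}\le8\varepsilon\kappa(\varepsilon).\qquad\square$$

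### B.2 PROOF OF THEOREM 1

**Step 1: Symmetrization.** By Lemma 1, for every $f$,

$$0\le\frac1N\sum_i\mathbb E_T\,\rho_f(T;S_{[N]\setminus i})-\gamma_k(f;\mathcal S)\le\frac1N.$$

Let $S'_1,\dots,S'_N$ be independent copies of the sources. By conditional Jensen, it suffices to bound $\|\sup_f|X_f|\|_{L^q}$, where

$$X_f=\frac1N\sum_i\big[\rho_f(S_i;S_{[N]\setminus i})-\rho_f(S_i';S_{[N]\setminus i})\big].$$

Draw $2N$ i.i.d. domains $\mathbf P=(P_i^+,P_i^-)_{i\le N}$ and independent uniform signs $\tau_i$. Realize the sample as $S_i=P_i^{\tau_i}$ and $S_i'=P_i^{-\tau_i}$, and condition on $\mathbf P$. Then

$$X_f=\frac1N\sum_i\tau_i\,a^f_{i,[N]\setminus i},\qquad a^f_{i,A}=\rho_f(P_i^+;S_A)-\rho_f(P_i^-;S_A).$$

The coefficient $a^f_{i,A}$ depends only on the signs indexed by $A$.

**Step 2: Increments.** By Lemma 1, Proposition 1 applies to $a^f$ with $B=K=1$. So $\|X_f\|_{\rm sg}\le5/\sqrt N$.

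Suppose $d_{\mathbf P}(f,f')\le\varepsilon\le1$. By Lemma 2, Proposition 1 applies to $a^f-a^{f'}$ with $B=4\varepsilon$ and $K=16\varepsilon\kappa(\varepsilon)$. Therefore

$$|X_f-X_{f'}|\le4\varepsilon,\qquad\|X_f-X_{f'}\|_{\rm sg}\le40\,\varepsilon\sqrt{\kappa(\varepsilon)/N}.\tag{3}$$

**Step 3: Chaining.** Fix $\eta\le\frac12$, since the bound is trivial for larger $\eta$. Put $\varepsilon_l=2^{-l}$, and choose $l_*$ with $2\eta\le\varepsilon_{l_*}<4\eta$. Let $\pi_lf$ be a nearest point to $f$ in a minimal $\varepsilon_l$-cover. The cover at level zero is a single point.

The pairs $(\pi_lf,\pi_{l-1}f)$ number at most $e^{2H_N(\varepsilon_l)}$, and each has distance at most $\min\{1,3\varepsilon_l\}$. Telescoping along the chain and applying (2) and (3) gives

$$\Big\|\sup_f|X_f|\Big\|_{L^q}\le16\eta+C\sqrt{\frac qN}+C\sum_{l=1}^{l_*}\varepsilon_l\sqrt{\frac{\kappa(\varepsilon_l)}N}\Big(\sqrt{H_N(\varepsilon_l)}+\sqrt q\Big).$$

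Since $\varepsilon\sqrt{\kappa(\varepsilon)}\le\sqrt\varepsilon$, the terms containing $q$ sum to at most $C\sqrt{q/N}$. Since $\kappa H_N$ is nonincreasing,

$$\varepsilon_l\sqrt{\kappa(\varepsilon_l)H_N(\varepsilon_l)}\le2\int_{\varepsilon_l/2}^{\varepsilon_l}\sqrt{\kappa(\varepsilon)H_N(\varepsilon)}\,d\varepsilon.$$

The resulting bound does not depend on $\mathbf P$, so the moment inequality follows. Markov's inequality with $q=\ln(e/\delta)$ gives the tail bound. □

### B.3 PROOF OF THEOREM 2

Let $u_r$, $t_r$ and $f_\sigma$ witness the shattering. Put

$$m=\min\{\lfloor k/2\rfloor,\lfloor1/\eta\rfloor\},\qquad\alpha=\eta/2,\qquad b_r(t)=\max\{-1,\min\{1,(t-t_r)/\eta\}\}.$$

Then $2\le m\le k/2$, $m\ge\kappa(\eta)/3$ and $\alpha\le1/(2m)\le1/4$. Abbreviate $b_r(f(u_r))$ to $b_r[f]$. Note that $b_r[f_\sigma]=\sigma_r$.

**Step 1: Domains.** Take $L$ vertices, where $L$ is a large multiple of $d$. Give each vertex $\nu$ a type $r(\nu)\in[d]$, with all types equally frequent.

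A *slot* consists of one vertex, its *reader*, and a set of $m$ other vertices. It thus has $m+1$ members. A *card* consists of a vertex and one share in $\mathbb Z_3=\{-1,0,1\}$ for each slot containing that vertex. A card has the type of its vertex. Identify the finite set $\mathcal Z$ of all cards with a subset of $\mathbb N$. The domain $P_z$ of a card $z$ is the point mass at input $(u_{r(z)},z)$ and label $0$.

Let $z\in\mathcal Z$ and $B\subseteq\mathcal Z\setminus\{z\}$. A *link of $z$ in $B$* consists of a reader card $c\in B$ and a set of $m-1$ other cards of $B$, subject to two conditions:

- Together with $z$, these cards have $m+1$ distinct vertices. They therefore determine a slot whose reader is the vertex of $c$.
- Their $m+1$ shares for that slot have a nonzero sum $\xi\in\{\pm1\}$, called the *sign* of the link.

Enlarging $B$ preserves links.

**Step 2: Heads.** There is one head for each $z\in\mathcal Z$, $B\subseteq\mathcal Z\setminus\{z\}$ and $\iota\in\{0,1\}$. For a card $z'\ne z$, let

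$$\psi(t,z')=\begin{cases}0&\text{if $z$ has no link in $B$},\\[2pt] \alpha\big[\iota+(1+\xi b_{r(c)}(t)-2\iota)\mathbf 1\{z'=c\}\big]&\text{if it has one link, with reader $c$ and sign $\xi$},\\[2pt] \alpha&\text{if it has two or more links}.\end{cases}$$

Define

$$g_{z,B,\iota}(t,z)=1,\qquad g_{z,B,\iota}(t,z')=\tfrac14-\tfrac18\big(\mathbf 1\{z'\in B\}-\psi(t,z')\big).$$

Set the head to zero on side features that are not cards. Since $\psi\in[-\alpha,2\alpha]$, the second expression lies in $[0,5/16]$. Its Lipschitz constant in $t$ is at most $\alpha/(8\eta)\le1$. So the head class is admissible. It does not depend on $\mathscr P$.

**Step 3: The hull distance.** Let $A$ be a set of at least two cards and let $z\notin A$. We claim that, for every $f:\mathcal U\to[0,1]$,

$$\rho_f\big(P_z;(P_{z'})_{z'\in A}\big)=\frac78-\frac\Theta8,\tag{4}$$

where

$$\Theta=\begin{cases}0&\text{if $z$ has no link in $A$},\\ \frac\alpha2\big(1+\xi\,b_{r(c)}[f]\big)&\text{if it has one link, with reader $c$ and sign $\xi$},\\ \alpha&\text{if it has two or more links}.\end{cases}$$

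In every case $0\le\Theta\le\alpha$.

Let $w$ be a probability vector on $A$. Under the head $g_{z,B,\iota}$, the target's error exceeds the mixture's error by

$$\tfrac34+\tfrac18\big(w(B)-\Psi\big)>0.\tag{5}$$

Here $\Psi=0$ if $B$ has no link, and $\Psi=\alpha$ if it has two or more. If $B$ has exactly one link, then

$$\Psi=\alpha\big[\lambda w_c+\iota(1-2w_c)\big],\qquad\lambda=1+\xi b_{r(c)}[f]\in[0,2].$$

*Lower bound in (4).* Given any $w$, take $B=A$, so that $w(B)=1$. With no link, or with two or more, $\Psi=\Theta$. With one link, choose $\iota=\mathbf 1\{w_c>\frac12\}$. Then $\Psi\le\alpha\lambda/2=\Theta$. In all cases, (5) is at least $\frac78-\frac\Theta8$.

*Upper bound in (4).* Choose $w$ as follows.

- With no link in $A$, take the uniform distribution on two cards.
- With one link, put weight $\frac12$ on its reader and $\frac1{2(m-1)}$ on each of its other cards in $A$.
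- With two or more links, take the uniform distribution on the cards of $A$ used by two of them.

The support has size at most $2m\le k$, and every nonzero weight lies in $[\frac1{2m},\frac12]$. In particular, $\Psi\ge0$ for every head $g_{z,B,\iota}$.

If $B$ misses a card of the support, then $w(B)-\Psi\le1-\frac1{2m}\le1-\Theta$.

If $B$ contains the support, then $\Psi\ge\Theta$. This is clear when $A$ has no link. When $A$ has one link, either it is the only link in $B$ and $\Psi=\Theta$ for both values of $\iota$, or $B$ has more links and $\Psi=\alpha$. When $A$ has two or more links, so does $B$.

Thus (5) is at most $\frac78-\frac\Theta8$ for all heads indexed by $z$. For a head indexed by any other card, the target's error lies in $[0,\frac5{16}]$. The mixture's error lies in $[0,\frac12+\frac5{32}]$, because no weight exceeds $\frac12$. Their difference is at most $\frac{21}{32}<\frac78-\frac\Theta8$ in absolute value. This proves (4).

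**Step 4: A random meta-distribution.** Put

$$Q=N\binom{N-1}{m-1},\qquad\beta=\frac14\min\Big\{1,\sqrt{md/N}\Big\}.$$

Draw $\sigma$ uniformly from $\{\pm1\}^d$. Given $\sigma$, label the slots independently. A slot whose reader has type $r$ receives

$$0\ \text{ with probability }1-\frac1Q,\qquad\pm\sigma_r\ \text{ with probability }\frac{1\pm\beta}{2Q}.$$

Independently for each slot, draw its $m+1$ shares uniformly, subject to their sum being the label. Any $m$ of these shares are uniform and independent of the label.

Each vertex now has a card. Let $\mathscr P$ be uniform on the $L$ corresponding domains. Write $\nu_1,\dots,\nu_N$ for the source vertices and $\nu_0$ for the target vertex. Let $\mathcal E$ be the event that these $N+1$ vertices are distinct, so that $\Pr(\mathcal E^c)\le N^2/L$.

**Step 5: Expected hull distance.** Condition on distinct vertices, on $\sigma$, on the source cards, and on the meta-learner's randomness. This fixes both $\hat f$ and $f_\sigma$.

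The sources hold at most $m$ shares of any slot containing $\nu_0$. The labels of those slots therefore remain independent, with the law specified in Step 4.

Exactly $Q$ slots can yield a link of the target among the sources. Each source is the reader of equally many of them. The probability of exactly one link is

$$p_1=(1-1/Q)^{Q-1}\ge1/e.$$

Given this event, the reader is a uniformly random source $\nu_i$, and the sign has mean $\beta\sigma_{r(\nu_i)}$. By (4), for $f\in\{\hat f,f_\sigma\}$, the conditional expectation of $\rho_f(T;\mathcal S)$ is

$$c_0-\frac{\alpha p_1\beta}{16}\,G(f),\qquad G(f)=\frac1N\sum_{i=1}^N\sigma_{r(\nu_i)}\,b_{r(\nu_i)}[f].\tag{6}$$

The constant $c_0$ does not depend on $f$, and $G(f_\sigma)=1$.

**Step 6: Information in the sources.** Now condition only on distinct vertices. Let $N_r$ be the number of sources of type $r$.

The source cards carry information about $\sigma_r$ only through the labels of slots that lie entirely among the sources and have a reader of type $r$. There are $N_r\binom{N-1}m$ such slots. Between the cases $\sigma_r=1$ and $\sigma_r=-1$, each label has Kullback–Leibler divergence

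$$\frac\beta Q\ln\frac{1+\beta}{1-\beta}\le\frac{4\beta^2}Q.$$

Since $\binom{N-1}m/Q=(N-m)/(Nm)\le1/m$, the total divergence is at most $4\beta^2N_r/m$.

The correlation of $\sigma_r$ with any $[-1,1]$-valued function of the data is at most the total variation distance between the two cases. Pinsker's inequality therefore gives

$$\mathbb E\big[\sigma_rb_r[\hat f]\,\big|\,\nu_0,\dots,\nu_N\big]\le\beta\sqrt{2N_r/m}\qquad\text{on }\mathcal E.$$

We have $\mathbb E N_{r(\nu_i)}\le1+N/d$. By Jensen's inequality and the choice of $\beta$,

$$\mathbb E\big[\mathbf 1_{\mathcal E}G(\hat f)\big]\le\beta\sqrt{\frac{2(1+N/d)}m}\le\sqrt{\frac18\Big(\frac1m+1\Big)}\le\frac12.\tag{7}$$

**Step 7: Conclusion.** Average over the random choice of $\mathscr P$ as well. By (6), (7) and $0\le\rho\le1$,

$$\mathbb E\big[\gamma_k(\hat f;\mathcal S)-\gamma_k(f_\sigma;\mathcal S)\big]\ge\frac{\alpha p_1\beta}{16}\Big(\frac12-\frac{N^2}L\Big)-\frac{N^2}L.$$

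The right side does not depend on the meta-learner. As $L\to\infty$, it tends to

$$\frac{\alpha p_1\beta}{32}\ge\frac{\eta\beta}{64e}\ge\frac{\eta}{256\sqrt3\,e}\min\Big\{1,\sqrt{\frac{\kappa(\eta)d}N}\Big\}.$$

Since $256\sqrt3\,e<1300$, we can fix $L$ so that the claimed bound holds on average. For each meta-learner, some realization of $(\sigma,\mathscr P)$ then attains it. For that realization, $f_\sigma$ is a fixed element of $\mathcal F$. □

### B.4 PROOF OF THEOREM 3 AND COROLLARY 1

**Theorem 3.** The lower bound follows from Theorem 2, because $\mathbb E\inf_f\gamma_k\le\inf_f\mathbb E\gamma_k$. If $\mathrm{fat}_\eta=\infty$, take $d=N$.

A $1/N$-approximate minimizer of $\hat\gamma_k$ has regret at most $2\sup_f|\hat\gamma_k-\gamma_k|+1/N$. By Theorem 1, it remains to bound $\mathfrak J_{N,k}$.

Write $\Lambda=\Lambda_{N,k}$ and $\eta_0=\max\{32\Lambda,1/N\}$. If $\eta_0>1$, the claim is trivial. Otherwise, let $\eta_0\le\varepsilon\le1$ and $\eta=\varepsilon/16$. Then $\eta>\Lambda$, so the definition of $\Lambda$ forces

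$$\eta^2\kappa(\eta)\,\mathrm{fat}_\eta\le N\Lambda^2.$$

In particular, $\mathrm{fat}_\eta\le N$. Proposition 3 and $\kappa(\varepsilon)\le\kappa(\eta)$ now give

$$\sqrt{\kappa(\varepsilon)H_N(\varepsilon)/N}\le C\Lambda\ln N/\varepsilon.$$

Integrating from $\eta_0$ to $1$ yields $\mathfrak J_{N,k}\le C\Lambda\ln^2N+1/N$.

Finally, let $k=N$. If $\eta\ge1/N$, then $\kappa(\eta)=1/\eta$. If $\eta<1/N$, both expressions under the supremum equal $\eta\,\mathbf 1\{\mathrm{fat}_\eta\ge1\}$. This proves the formula for $\Lambda_{N,N}$. □

**Corollary 1(a).** Orthonormal points $u_r$, with $t_r=\frac12$ and $\theta=d^{-1/2}\sum_r\sigma_ru_r$, are $\eta$-shattered whenever $d\le1/(4\eta^2)$. Conversely, averaging the shattering inequalities over $\sigma$ gives

$$2\eta d\le\mathbb E_\sigma\Big\|\sum_r\sigma_ru_r\Big\|\le\sqrt d.$$

Hence $\mathrm{fat}_\eta=\lfloor1/(4\eta^2)\rfloor$, and

$$\Lambda_{N,k}\asymp\sup_{0<\eta\le1/2}\min\Big\{\eta,\sqrt{k/N},(\eta N)^{-1/2}\Big\}\asymp\min\big\{\sqrt{k/N},N^{-1/3}\big\}.$$

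Apply Theorem 3. Its upper bound with $k=1$ gives the corresponding entry of Table 1.

**Corollary 1(b).** Put $a=D/s$, and let constants depend on $s$ and $D$. The sup-norm entropy of $\mathcal F$ is $O(\varepsilon^{-a})$ (Kolmogorov & Tikhomirov, 1959). Therefore

$$\mathfrak J_{N,N}\lesssim\inf_\eta\Big\{\eta+N^{-1/2}\int_\eta^1\varepsilon^{-(1+a)/2}\,d\varepsilon\Big\}.$$

This is $O(N^{-1/2})$ for $a<1$, $O(N^{-1/2}\ln N)$ for $a=1$, and $O(N^{-1/(1+a)})$ for $a>1$. For $k=1$, the integrand is $\varepsilon^{-a/2}$, which gives the remaining entries of Table 1.

For the lower bound, add to the constant function $\frac12$ disjoint signed smooth bumps of width $h$ and height a small multiple of $h^s$. This shows that $\mathrm{fat}_\eta\gtrsim\eta^{-a}$ for all small $\eta$. Apply Theorem 2 with a fixed small $\eta$ when $a\le1$, and with $\eta$ a small multiple of $N^{-1/(1+a)}$ when $a>1$. □
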